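# Sharp Cooling Conditions for the Metric Projector Neural Network for Monotone SOCCVI With Affine Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— The metric projector neural network for the second-order cone constrained variational inequality (SOCCVI) treats its smoothing parameter $\varepsilon$ as a neuron. We determine how slowly this neuron must move for the network to solve monotone problems with affine constraints, assuming independent equalities and a feasible set that contains no line. Give the neuron the gain $\varepsilon^\gamma$, so that $\gamma=0$ is the original network. For subanalytic mappings, including analytic ones, all bounded trajectories of all such problems approach the Karush–Kuhn–Tucker (KKT) set if and only if $\gamma\ge2$. For mappings that are only continuously differentiable, the exact threshold is $\gamma\ge4$. The value $4$ is also the exact threshold at which bounded trajectories of strictly feasible subanalytic problems forget their initial point and converge to the endpoint of the central path. These thresholds are special cases of integral criteria. A normalized gain combines convergence of bounded trajectories with an exponential rate at smooth nonsingular solutions.**

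***Index Terms*— Central path, cooling schedule, global convergence, metric projector, neural network, second-order cone (SOC), variational inequality (VI).**

## I. Introduction

Variational inequalities over second-order cones include convex SOC programs and SOC complementarity problems. Given $F:\mathbb R^n\to\mathbb R^n$ and
$$C=\{x\in\mathbb R^n\mid Bx=b,\ Ax+a\in\mathcal K\},$$
the problem considered here is to find $x\in C$ such that
$$\langle F(x),x'-x\rangle\ge0\qquad\forall x'\in C. \tag{1}$$
The cone $\mathcal K=\mathcal K^{m_1}\times\cdots\times\mathcal K^{m_p}\subset\mathbb R^m$ is a product of SOCs. The following assumption is in force throughout.

**(A)** $F$ is monotone and $C^1$, $B$ has full row rank, and $\ker A\cap\ker B=\{0\}$.

For nonempty $C$, the last condition says that $C$ contains no line. Equality constraints may be absent.

Sun, Fu, Alcantara, and Chen [1] smooth the metric projector in the KKT system and apply steepest descent to the squared residual $\Psi(\varepsilon,w)$. The descent acts on the primal–dual variable $w$ and on the smoothing parameter $\varepsilon$. They prove exponential stability near a solution that satisfies strict complementarity, nondegeneracy, and a second-order condition. Smoothed networks for convex SOC programs and for nonlinear complementarity problems are analyzed in [3] and [4]. Other reformulations, notably the Fischer–Burmeister merit function, are known to behave well globally on monotone problems [2], [6].

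For the metric projector there is a conflict. While $\varepsilon>0$, monotonicity makes the Jacobian nonsingular [5]. At $\varepsilon=0$, the merit function can have plateaus of stationary points that are not solutions. The network must remove the smoothing, but it needs the smoothing to cross these plateaus. This leads to our question: *how slowly must the smoothing be removed?*

We keep $\Psi$ and give the smoothing neuron its own gain:
$$\dot\varepsilon=-\rho\,\beta(\varepsilon)\,\partial_\varepsilon\Psi,\qquad \dot w=-\rho\,\nabla_w\Psi,\qquad\varepsilon(0)>0. \tag{2}$$
Here $\rho>0$, and $\beta:(0,\infty)\to(0,\infty)$ is continuous and bounded near $0$. The network of [1] has $\beta\equiv1$. Define
$$\mathcal I_k(s)=\int_0^s\frac{\varepsilon^{k-1}}{\beta(\varepsilon)}\,d\varepsilon,\qquad\qquad(\mathrm C_k):\quad\mathcal I_k(1)=\infty .$$
Call $\beta$ *regular* if $\log\beta(\varepsilon)/\log\varepsilon$ has a limit in $[0,\infty]$ as $\varepsilon\downarrow0$. The gain $\varepsilon^\gamma$ is regular, and it satisfies $(\mathrm C_k)$ exactly when $\gamma\ge k$. We prove three equivalences, each quantified over all problems satisfying (A).

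1. For regular $\beta$, all bounded trajectories of all problems with subanalytic $F$ approach the KKT set if and only if $(\mathrm C_2)$ holds.
2. All bounded trajectories of all problems with $C^1$ mapping $F$ approach the KKT set if and only if $(\mathrm C_4)$ holds.
3. For regular $\beta$, the bounded trajectories of each strictly feasible subanalytic problem have a common limit if and only if $(\mathrm C_4)$ holds. That limit is the endpoint of the central path.

The sufficiency statements need no strong monotonicity, strict complementarity, nondegeneracy, or second-order condition. The counterexamples have bounded level sets, so they do not rely on escape to infinity.

To our knowledge, no exact condition of this kind was known for smoothed KKT networks. Divergent integrals govern simulated annealing [8] and descent on slowly varying convex approximations [9]. Here, however, the flow is deterministic and the energy is nonconvex. A gradient-dominance argument gives the exponent $4$. To reach the exponent $2$, we combine an inequality specific to this smoothing with a bound on the length of trajectories. The bound uses Kurdyka's method of curves of nearly minimal gradient [10]. Related length estimates, some with moving parameters, appear in [11]–[14], and we claim no novelty for that method.

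Section II collects the tools. Section III describes the model and its basic estimates. Section IV proves the convergence theorems, and Section V shows that their conditions are sharp.

## II. Preliminaries

Write $u=(u_0,\bar u)$ for a vector in one cone block, and $u=s_1c_1+s_2c_2$ for its spectral decomposition, with $s_{1,2}=u_0\mp\|\bar u\|$. Let $e$ be the Jordan identity of $\mathcal K$, so that $\|e\|^2=p$. The smoothed projector is
$$\Phi(\varepsilon,u)=\tfrac12\big(u+\sqrt{\varepsilon^2e+u^2}\big).$$
Put $D=J_u\Phi$ and $E=I-D$. The letters $c$ and $M$ denote positive constants that may change from line to line.

*Lemma 1:* Let $\varepsilon>0$.

1. The vectors $\Phi(\varepsilon,u)$ and $\Phi(\varepsilon,u)-u=\Phi(\varepsilon,-u)$ lie in $\operatorname{int}\mathcal K$, and their Jordan product is $\varepsilon^2e/4$.
2. $D$ is symmetric, $0\prec D\prec I$, and
$$\frac{\varepsilon^2}{4(\varepsilon^2+2\|u\|^2)}I\preceq DE\preceq\frac14I,\qquad\partial_\varepsilon\Phi=(DE)^{1/2}e .$$
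3. If $p=1$ and $s_1\ge N/2>0$, then $\|\Phi(\varepsilon,-u)\|\le\varepsilon^2/N$, $\|E\|\le\varepsilon^2/N^2$, and $\|\partial_\varepsilon\Phi\|\le\varepsilon/N$.

*Proof:* On each block, $\Phi=\varphi(s_1)c_1+\varphi(s_2)c_2$, where $\varphi(s)=\frac12(s+\sqrt{\varepsilon^2+s^2})$. By [5], $D$ is symmetric with eigenvalue $\varphi'(s_i)$ on $c_i$. On $\{c_1,c_2\}^\perp$, its eigenvalue is a divided difference of $\varphi$, and hence equals $\varphi'(s)$ for some $s\in[s_1,s_2]$. Parts 1) and 2) follow from $e=c_1+c_2$, $|s_i|\le\sqrt2\|u\|$, and
$$\varphi(s)\varphi(-s)=\frac{\varepsilon^2}4,\qquad\varphi'(1-\varphi')=\frac{\varepsilon^2}{4(\varepsilon^2+s^2)}=(\partial_\varepsilon\varphi)^2 .$$
Part 3) follows from $\varphi(-s)\le\varepsilon^2/(4s)$, $1-\varphi'(s)\le\varepsilon^2/(4s^2)$, and $\partial_\varepsilon\varphi\le\varepsilon/(2s)$ for $s>0$. ∎

Below, *definable* means globally subanalytic. A continuous subanalytic mapping on $\mathbb R^n$ is definable on every ball. This covers analytic and continuous semialgebraic mappings. We use three standard facts [15].

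- A definable family of nonempty sets has a definable selection.
- Definable sets admit finite $C^1$ cell decompositions, on whose cells given definable functions are $C^1$.
- A bounded definable function on $(0,\varepsilon_0)$ is $C^1$ near $0$, with derivative $O(\varepsilon^{\alpha-1})$ for some $\alpha>0$.

*Lemma 2:* Let $G$ be definable and $C^1$ on an open subset of $(0,1)\times\mathbb R^d$. Let $Z$ be a bounded definable subset of its domain on which $G$ is bounded. There is $\alpha>0$ such that, at all points of $Z$ with $\varepsilon$ small,
$$|\partial_\varepsilon G|\le\varepsilon^{\alpha-1}\big(\theta+\|\nabla_wG\|\big)$$
with $\theta=1$. If $G=0$ and $\nabla_wG\ne0$ on $Z$, one may take $\theta=0$.

*Proof:* We may assume that the fibers $Z_\varepsilon$ are nonempty for all small $\varepsilon$. Put $q=|\partial_\varepsilon G|/(\theta+\|\nabla_wG\|)$. Select a definable curve $w(\varepsilon)\in Z_\varepsilon$ on which $q\ge\frac12\min\{1/\varepsilon,\sup_{Z_\varepsilon}q\}$. Along this curve,
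$$\partial_\varepsilon G=\tfrac{d}{d\varepsilon}G(\varepsilon,w(\varepsilon))-\langle\nabla_wG,w'(\varepsilon)\rangle .$$
Both derivatives along the curve are $O(\varepsilon^{2\alpha-1})$ for some $\alpha>0$, and the first vanishes if $G=0$ on $Z$. Thus $q=O(\varepsilon^{2\alpha-1})=o(1/\varepsilon)$ on the curve. Consequently $\sup_{Z_\varepsilon}q=O(\varepsilon^{2\alpha-1})$. ∎

In the next lemma, $\varepsilon(t)$ need not be monotone or definable.

*Lemma 3:* Let $f$ be bounded, definable, and $C^1$ on a bounded open set $X\subset(0,1)\times\mathbb R^d$. Let $Y$ be the image of $X$ under $(\varepsilon,w)\mapsto(\varepsilon,f(\varepsilon,w))$, and suppose that
$$\omega(\varepsilon,v):=\inf\{\|\nabla_wf(\varepsilon,w)\|\mid(\varepsilon,w)\in X,\ f(\varepsilon,w)=v\}>0\quad\text{on }Y.$$
Then there are $\alpha,\varepsilon_1>0$ such that $\int\|\dot w\|\,dt<\infty$ for every $C^1$ curve in $X\cap\{\varepsilon<\varepsilon_1\}$ satisfying
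$$\dot w=-\nabla_wf,\qquad|\dot\varepsilon|\le\varepsilon^{1-\alpha}\|\dot w\|. \tag{3}$$

*Proof:* Select a definable map $\xi$ on $Y$ with $f(\varepsilon,\xi(\varepsilon,v))=v$ and $\|\nabla_wf(\varepsilon,\xi(\varepsilon,v))\|\le2\omega(\varepsilon,v)$. For small $\varepsilon$, a cell decomposition divides $Y$ into finitely many graphs $v=v_i(\varepsilon)$ and open bands between graphs. We may arrange that the $v_i$ are $C^1$, and that on each band $\xi$ is $C^1$ and every $\partial_v\xi_j$ has constant sign.

On a band, put $\psi=\sum_j\pm\xi_j$, with signs chosen so that $\partial_v\psi=\sum_j|\partial_v\xi_j|$. Differentiating $f(\varepsilon,\xi)=v$ in $v$ gives $\partial_v\psi\ge1/(2\omega)$. Hence, on the preimage of the band, $G=\psi(\varepsilon,f)$ is bounded, $\nabla_wG$ is a positive multiple of $\nabla_wf$, and $\|\nabla_wG\|\ge1/2$.

Apply Lemma 2 to these finitely many functions. Apply it also, with $\theta=0$, to each $G=f-v_i$ on its zero set. For some $\alpha>0$ and all small $\varepsilon$, we obtain in every case
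$$|\partial_\varepsilon G|\le3\varepsilon^{2\alpha-1}\|\nabla_wG\|.$$
If $\varepsilon_1$ is small, (3) now yields
$$\dot G\le-(1-3\varepsilon^\alpha)\|\nabla_wG\|\|\dot w\|\le-\tfrac12\|\nabla_wG\|\|\dot w\| .$$

Along the curve, $f-v_i$ therefore has negative derivative at each of its zeros, so it vanishes at most once. The curve thus consists of finitely many pieces, each lying over one band. On each piece, $\dot G\le-\|\dot w\|/4$ for a bounded function $G$. ∎

## III. Model and Basic Estimates

Let $w=(x,\mu,\lambda)$, $z=(\varepsilon,w)$, and $y=Ax+a$. Define
$$L=F(x)+B^{\mathrm T}\mu-A^{\mathrm T}\lambda,\qquad h=Bx-b,\qquad\phi=y-\Phi(\varepsilon,y-\lambda),$$
$$H=(L,h,\phi),\qquad S=(\varepsilon,H),\qquad\Psi=\tfrac12\|S\|^2 .$$
These are the objects of [1]. We have $S(z)=0$ exactly when $\varepsilon=0$ and $w$ is a KKT point, in which case $x$ solves (1). For $\varepsilon>0$, the equation $H=0$ describes the *central path*:
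$$L=0,\qquad h=0,\qquad y\circ\lambda=\varepsilon^2e/4,\qquad y,\lambda\in\operatorname{int}\mathcal K .$$

Rescale time so that $\rho=1$. It is useful to allow any continuous gain $\kappa(z)>0$ on $\{\varepsilon>0\}$:
$$\dot\varepsilon=-\kappa(z)\,\partial_\varepsilon\Psi,\qquad\dot w=-\nabla_w\Psi. \tag{4}$$
A *trajectory* is a maximal solution in $\{\varepsilon>0\}$. Along it,
$$\dot\Psi=-\|\nabla_w\Psi\|^2-\kappa\,(\partial_\varepsilon\Psi)^2. \tag{5}$$
If a trajectory is bounded and $S\to0$, then its distance to the KKT set tends to zero, by continuity of $S$.

The following lemma shows that any force on the smoothing neuron beyond $\varepsilon$ itself is accompanied by motion of the other neurons.

*Lemma 4:* For $\varepsilon>0$,
$$(\partial_\varepsilon\Psi-\varepsilon)^2\le p\,\|H\|\,\|\nabla_w\Psi\|,\qquad|\partial_\varepsilon\Psi-\varepsilon|\le\tfrac{\sqrt p}2\|H\|. \tag{6}$$
On each bounded set,
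$$\|(J_wH)^{-1}\|\le M\varepsilon^{-2},\qquad\|\nabla_w\Psi\|\ge c\,\varepsilon^2\|H\|. \tag{7}$$
Moreover, let $k\ge2$ and $\eta>0$. At the points of a bounded set where $\|H\|\ge\eta\varepsilon^{k-2}$,
$$\varepsilon^{k-1}|\partial_\varepsilon\Psi|\le M\|\nabla_w\Psi\|. \tag{8}$$

*Proof:* For $v=(v_1,v_2,v_3)$, put $\xi=(J_wH)^{\mathrm T}v$. Explicitly,
$$\xi_1=JF^{\mathrm T}v_1+B^{\mathrm T}v_2+A^{\mathrm T}Ev_3,\qquad\xi_2=Bv_1,\qquad\xi_3=-Av_1+Dv_3 .$$
Therefore
$$\langle v_1,\xi_1\rangle-\langle v_2,\xi_2\rangle+\langle Ev_3,\xi_3\rangle=v_1^{\mathrm T}JFv_1+v_3^{\mathrm T}DEv_3 .$$
By monotonicity and $\|E\|\le1$,
$$v_3^{\mathrm T}DEv_3\le\|v\|\|\xi\|. \tag{9}$$
Lemma 1 gives $\partial_\varepsilon\Psi-\varepsilon=-\langle\phi,(DE)^{1/2}e\rangle$. The Cauchy–Schwarz inequality, together with (9) for $v=H$ and with $DE\preceq I/4$, proves (6).

On a bounded set, (9) and Lemma 1 give $\|v_3\|\le M\varepsilon^{-1}(\|v\|\|\xi\|)^{1/2}$. By (A), the formulas for $\xi_2$ and $\xi_3$ give $\|v_1\|\le M(\|v_3\|+\|\xi\|)$. The formula for $\xi_1$ then gives the same bound for $v_2$. Hence $\|v\|\le M\varepsilon^{-2}\|\xi\|$, which proves (7).

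Combining (6) and (7), we obtain $|\partial_\varepsilon\Psi|\le\varepsilon+M\varepsilon^{-1}\|\nabla_w\Psi\|$. If $\|H\|\ge\eta\varepsilon^{k-2}$, then also $\varepsilon^k\le M\|\nabla_w\Psi\|$, and (8) follows. ∎

We next give a criterion for boundedness. Let $\Omega$ be the set of $v=(v_1,v_2,v_3)$ for which some $\hat w$ satisfies
$$L(\hat w)=v_1,\qquad h(\hat x)=v_2,\qquad\hat y-v_3\in\operatorname{int}\mathcal K,\qquad\hat\lambda-v_3\in\operatorname{int}\mathcal K .$$
By (A), the Jacobian of $(L,h)$ is surjective, so $\Omega$ is open. The problem is *strictly feasible* if $0\in\Omega$. Let $R^*\in[0,\infty]$ be the distance from $0$ to the complement of $\Omega$.

*Lemma 5:* If $R<R^*$, the set $\{z\mid\varepsilon>0,\ \|S(z)\|\le R\}$ is bounded. Hence a trajectory is bounded whenever $\|S(z(0))\|<R^*$. If $R^*=\infty$, all trajectories are bounded.

*Proof:* Suppose that a sequence in this set has $\|w_j\|\to\infty$. We may assume that $H(z_j)\to v\in\Omega$ and $w_j/\|w_j\|\to(d_x,d_\mu,d_\lambda)\ne0$. For small $\delta>0$, choose $\hat w$ corresponding to $(v_1+\delta d_x,\,v_2-\delta d_\mu,\,v_3)\in\Omega$. Monotonicity gives
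$$0\le\langle x_j-\hat x,L_j-\hat L\rangle-\langle\mu_j-\hat\mu,h_j-\hat h\rangle+\langle\lambda_j-\hat\lambda,y_j-\hat y\rangle .$$
By Lemma 1, $y_j-\phi_j$ and $\lambda_j-\phi_j$ lie in $\mathcal K$ and have inner product $p\varepsilon_j^2/4$. In particular, $d_\lambda\in\mathcal K$. For large $j$ we also have $\hat\lambda-\phi_j\in\mathcal K$, so the last term is at most $M-\langle\lambda_j-\phi_j,\hat y-\phi_j\rangle$. Dividing by $\|w_j\|$ and passing to the limit yields
$$0\le-\delta\|d_x\|^2-\delta\|d_\mu\|^2-\langle d_\lambda,\hat y-v_3\rangle .$$
This forces $(d_x,d_\mu,d_\lambda)=0$, a contradiction. The statements about trajectories follow from (5). ∎

## IV. Cooling Conditions and Convergence Theorems

In Lemma 6 and Theorems 1–3, we consider a bounded trajectory of (4) along which
$$\kappa(z(t))\le M\beta(\varepsilon(t)). \tag{10}$$
This includes every bounded trajectory of (2).

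*Lemma 6:* If $(\mathrm C_k)$ holds for some $k\ge2$, the trajectory exists for all $t\ge0$, and $\varepsilon(t)\to0$.

*Proof:* By (6) and (10), $|\dot\varepsilon|\le M\beta(\varepsilon)$. Since $\int_0^1d\varepsilon/\beta=\infty$, the value $\varepsilon=0$ cannot be approached in finite time.

If $\nabla_w\Psi=0$ at a point with $\varepsilon>0$, then (7) gives $H=0$, and so $\partial_\varepsilon\Psi=\varepsilon\ne0$. By compactness and (5), for each $\delta>0$ we have $\dot\Psi\le-c$ whenever $\varepsilon\ge\delta$. The total time spent in $\{\varepsilon\ge\delta\}$ is therefore finite. Since $\dot\varepsilon$ is bounded, $\varepsilon(t)\to0$. ∎

*Theorem 1:* If $(\mathrm C_4)$ holds, then $S(z(t))\to0$.

*Proof:* Otherwise, (5) and Lemma 6 give $\|H\|\ge\eta>0$ for all large $t$. By (10), (8) with $k=2$, and (7),
$$\frac{\varepsilon^3|\dot\varepsilon|}{\beta(\varepsilon)}\le M\varepsilon^3|\partial_\varepsilon\Psi|\le M\varepsilon^2\|\nabla_w\Psi\|\le M\|\nabla_w\Psi\|^2\le-M\dot\Psi .$$
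The right side is integrable. The left side is not, because $\varepsilon\to0$ and $(\mathrm C_4)$ holds. ∎

For subanalytic mappings, length can replace energy, and the exponent is halved.

*Theorem 2:* Suppose that $F$ is subanalytic, $\beta$ is regular, and $(\mathrm C_k)$ holds for an integer $k\ge2$. Then
$$\|H(z(t))\|=o\big(\varepsilon(t)^{k-2}\big)\qquad(t\to\infty).$$
In particular, $(\mathrm C_2)$ implies $S(z(t))\to0$.

*Proof:* Regularity and $(\mathrm C_k)$ imply $\lim\log\beta/\log\varepsilon\ge k$. Thus, for every $\delta>0$, we have $\beta(\varepsilon)\le\varepsilon^{k-\delta}$ near $0$.

Choose an open ball $U$ containing all $w(t)$, and fix $\eta>0$. Put
$$f=\tfrac12\|H\|^2,\qquad X=\{z\in(0,1)\times U\mid H\ne0\},\qquad G=f-\tfrac12\eta^2\varepsilon^{2k-4}.$$
By (7), Lemma 3 applies to $f$ on $X$. Whenever $G\ge0$, (8) and (10) give
$$\frac{\varepsilon^{k-1}|\dot\varepsilon|}{\beta(\varepsilon)}\le M\|\dot w\|. \tag{11}$$
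Consequently, for each $\alpha>0$,
$$|\dot\varepsilon|\le\varepsilon^{1-\alpha}\|\dot w\|\quad\text{at all sufficiently large times with }G\ge0. \tag{12}$$

Suppose that $G\ge0$ for all large $t$. Then (12) and Lemma 3 show that $w$ has finite length. Integrating (11) contradicts $(\mathrm C_k)$. Hence $G<0$ at arbitrarily large times.

Now apply Lemma 2 with $\theta=0$ to $G$ on its zero set in $X$. For some $\alpha>0$, it gives $|\partial_\varepsilon G|\le\varepsilon^{2\alpha-1}\|\nabla_wf\|$ there when $\varepsilon$ is small. By (12), at every sufficiently late zero of $G$,
$$\dot G\le-(1-\varepsilon^\alpha)\|\nabla_wf\|^2<0 .$$
So $G<0$ for all large $t$. Since $\eta$ was arbitrary, the theorem follows. ∎

*Remark 1:* If the neuron stores $s=\log\varepsilon$ and follows $\dot s=-\partial_s\Psi$, the resulting gain is $\beta=\varepsilon^2$, to which Theorem 2 applies. Storing $s=\varepsilon^{1/j}$ with $j\ge1$ gives $\beta=j^2\varepsilon^{2-2/j}$, which fails $(\mathrm C_2)$.

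*Theorem 3:* Suppose that $F$ is subanalytic, the problem is strictly feasible, $\beta$ is regular, and $(\mathrm C_4)$ holds. Then $H(\varepsilon,\cdot)$ has a unique zero $w^c(\varepsilon)$ for each small $\varepsilon>0$, and
$$\lim_{t\to\infty}w(t)=\lim_{\varepsilon\downarrow0}w^c(\varepsilon).$$
This limit is a KKT point that depends on neither the initial point nor the gain.

*Proof:* Let $w,w'$ be zeros for the same $\varepsilon>0$, and put $d=(y-\lambda)-(y'-\lambda')$. Then $y-y'=\bar Dd$ and $\lambda-\lambda'=-(I-\bar D)d$, where $\bar D$ is an average of Jacobians of $\Phi$, so that $0\prec\bar D\prec I$. Monotonicity gives $\langle y-y',\lambda-\lambda'\rangle\ge0$. Hence $d=0$, and (A) gives $w=w'$.

Fix $0<R<R^*$. By Theorem 2, $\|S(z(t))\|\le R$ for all large $t$. For such a $t$, freeze $\varepsilon=\varepsilon(t)$ and solve
$$J_wH(\varepsilon,\tilde w)\,\frac{d\tilde w}{ds}=-H(z(t)),\qquad\tilde w(0)=w(t).$$
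Along this curve, $H=(1-s)H(z(t))$. By Lemma 5 and (7), the curve extends to $s=1$ inside a fixed bounded set. It ends at a zero $w^c(\varepsilon)$, and
$$\|w(t)-w^c(\varepsilon(t))\|\le M\varepsilon(t)^{-2}\|H(z(t))\| .$$
The right side tends to zero by Theorem 2 with $k=4$.

Since $\varepsilon(t)$ takes every small positive value, $w^c$ is defined near $0$. It is bounded and definable, so it has a limit, as in the algebraic argument of [17]. ∎

A small gain also slows the final approach to a regular solution. This cost can be removed by comparing $\varepsilon$ with the residual, in the spirit of smoothing Newton methods [7].

*Theorem 4:* Let $\kappa(z)=(\varepsilon/\|S(z)\|)^k$, where either $k=4$, or $k=2$ and $F$ is subanalytic. Then every bounded trajectory of (4) exists for all time and satisfies $S\to0$.

Suppose in addition that $S$ is $C^1$ near a zero $z^*$, with $\nabla S(z^*)$ nonsingular, as in [1, Th. 3]. Then every bounded trajectory converges exponentially to $z^*$.

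*Proof:* By (6), $|\dot\varepsilon|\le M\varepsilon$, so the trajectory exists for all time. If $S\not\to0$, then $\|S\|$ is bounded below, and (10) holds with $\beta=\varepsilon^k$. Theorem 1 or 2 gives a contradiction.

The KKT set is the solution set of a monotone VI and is therefore convex [16]. Under the additional assumption it has an isolated point, so it is a singleton, and $z(t)\to z^*$. Near $z^*$, we have $\|\nabla_w\Psi\|\ge c\|H\|$ and $\|z-z^*\|\le M\|S\|$.

If $\sqrt p\,\|H\|\ge\varepsilon$, then $\|H\|^2\ge c\Psi$. Otherwise, $\Psi\le\varepsilon^2$ and $\kappa\ge2^{-k/2}$, and (6) gives $\partial_\varepsilon\Psi\ge\varepsilon/2$. In both cases, (5) yields $\dot\Psi\le-c\Psi$. ∎

## V. Sharpness of the Cooling Conditions

We now return to (2). All examples use one cone and no equalities:
$$C_N=\{x\in\mathbb R^m\mid x+Ne\in\mathcal K^m\}.$$
Here $\phi=\lambda-\Phi(\varepsilon,\lambda-y)$, and the network reads
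$$\dot x=-JF(x)^{\mathrm T}(F(x)-\lambda)+\Delta_1,\qquad\dot\lambda=F(x)-2\lambda+\Delta_2, \tag{13}$$
where $\Delta_1=-E\phi$ and $\Delta_2=\Phi(\varepsilon,\lambda-y)+E\phi$.

Fix a bounded set of states. By Lemma 1, for all large $N$ we have on this set
$$\|\Delta_1\|,\|\Delta_2\|\le\frac{M\varepsilon^2}N,\qquad-\tfrac32\varepsilon\beta(\varepsilon)\le\dot\varepsilon\le-\tfrac12\varepsilon\beta(\varepsilon). \tag{14}$$
The constants do not depend on $N$ or $F$. While the state remains in the set, $\varepsilon$ decreases, does not vanish in finite time, and satisfies
$$\int\varepsilon^k\,dt\le2\,\mathcal I_k(\varepsilon(0)). \tag{15}$$

### A. A Convex Quadratic Program

Let $m\ge2$ and $F(x)=(x_0,\theta,0,\ldots,0)$. This corresponds to minimizing $\frac12x_0^2+\theta x_1$ over $C_N$. Taking $\hat x$ to be a large multiple of $e$ shows that $R^*=\infty$.

For $\theta=1$, the unique solution is $(1,-N-1,0,\ldots,0)$. Its multiplier $(1,1,0,\ldots,0)$ is strictly complementary. For $\theta=0$, the solutions form the ball $\{(0,\bar x)\mid\|\bar x\|\le N\}$.

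*Theorem 5:* Let $Z_0$ be any bounded set of initial points, and let $\delta>0$. For all sufficiently large $N$, the following hold.

1. If $(\mathrm C_2)$ fails and $\theta=1$, every trajectory from $Z_0$ converges to a point with $\|H\|=1/\sqrt2$, whose $x$-part is not a solution.
2. If $(\mathrm C_4)$ fails and $\theta=0$, every trajectory from $Z_0$ converges to a KKT point whose $x$-part is within $\delta$ of $(0,\bar x(0))$.

*Proof:* Put $\zeta=(x_0,\lambda_0,\lambda_1-\theta/2,\lambda_2,\ldots,\lambda_{m-1})$. By (13),
$$\dot\zeta=-\operatorname{diag}\!\left(\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\,2I\right)\zeta+O(\varepsilon^2/N),\qquad\|\dot{\bar x}\|\le\|E\phi\| .$$
The displayed matrix is positive definite.

Choose a bounded open set containing all states that satisfy
$$0<\varepsilon\le\varepsilon(0),\qquad\|\zeta\|\le\|\zeta(0)\|+1,\qquad\|\bar x-\bar x(0)\|\le\delta$$
for some initial point in $Z_0$. Apply (14) on this set. Until the trajectory leaves the set,
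$$\|\zeta(t)\|\le\|\zeta(0)\|+M/N,\qquad\tfrac d{dt}\|\zeta\|^2\le-c\|\zeta\|^2+M\varepsilon^4 .$$

In case 1), (14) and (15) give $\int\|\dot{\bar x}\|\,dt\le M/N$.

In case 2), (15) gives $\int(\|\zeta\|^2+\varepsilon^4)\,dt\le M$. Lemma 1 gives $\|E\phi\|\le N^{-2}\varepsilon^2(\|\zeta\|+\varepsilon^2)$. Hence $\int\|\dot{\bar x}\|\,dt\le M/N^2$.

For large $N$, the trajectory therefore never leaves the set. It follows that $\varepsilon\to0$, $\zeta\to0$, and $\bar x$ converges to a point within $\delta$ of $\bar x(0)$. Both $L$ and $\phi$ tend to $(0,\theta/2,0,\ldots,0)$, and $x_0\to0$. This proves both statements. ∎

In particular, 1) applies to the network of [1]. No bounded collection of initial points makes that network reliable on all convex quadratic SOC programs.

### B. A Continuously Differentiable Mapping

Without subanalyticity, a trajectory can have infinite length in a bounded region. Spiraling gradient flows are classical [18]. Here the spiral must be produced by a monotone mapping, and it must persist under the smoothing.

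*Theorem 6:* Suppose that $(\mathrm C_4)$ fails. For some $N$, there is a monotone $C^1$ mapping $F$ on $\mathbb R^2$ with the following properties. The problem on $C_N$ has $R^*=\infty$ and the unique solution $0$. The network (2) has a trajectory along which $\varepsilon\to0$, $\|H\|\to1/2$, and $x(t)$ spirals onto the unit circle.

*Proof:* We construct the curve first, and then adjust the Jacobian of a simple mapping along it.

*Step 1: A base mapping.* Use polar coordinates $(r,\vartheta)$ and the frame $(e_r,e_\vartheta)$. Put $\omega(r)=(3-r^2)/(1+r^2)$ and
$$F_0=\frac r2\begin{pmatrix}1\\\omega\end{pmatrix},\qquad\text{so that}\qquad JF_0=\frac12\begin{pmatrix}1&-\omega\\\omega+r\omega'&1\end{pmatrix}.$$
This mapping is smooth on $\mathbb R^2$. We have $r\omega'=-8r^2/(1+r^2)^2\in[-2,0]$, with value $-2$ only at $r=1$. Hence the symmetric part of $JF_0$ is positive semidefinite, and it is positive definite for $r\ne1$. At $r=1$,
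$$F_0=\frac12\begin{pmatrix}1\\1\end{pmatrix},\qquad JF_0=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}. \tag{16}$$
The function $P(r)=\frac14\|F_0\|^2-\frac18$ is analytic and vanishes at $1$. For $r>1$, it satisfies $P'\ge\frac r8(1-|\omega|)^2>0$. Also, $\nabla P=\frac12JF_0^{\mathrm T}F_0$.

*Step 2: The curve.* Let $V(s)=s+\mathcal I_4(s)$, which is finite and satisfies $V'\ge1$. For $r>1$, define the $C^1$ functions
$$\chi=V^{-1}(P/8),\qquad\sigma=\chi^2,\qquad q=\sigma/P' .$$
Since $\sigma\le P^2$ and $P$ is analytic, $q\to0$ as $r\downarrow1$. Near $r=1$, define the orthonormal fields
$$\tau=-q\,e_r-\sqrt{1-q^2}\,e_\vartheta,\qquad\mathbf n=\sqrt{1-q^2}\,e_r-q\,e_\vartheta .$$
Then $\langle\nabla P,\tau\rangle=-\sigma$.

By (16), we can choose $r_0\in(1,2)$ such that $\chi\le1/2$, $q<1$, and $\|JF_0\tau\|\le1$ for $1<r\le r_0$. Choose $N$ so large that (14) holds, with $\|\Delta_i\|\le\varepsilon^2/20$, for $\varepsilon\le1$ and $\|w\|\le3$.

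Consider the network for $F_0$, but replace its $x$-equation by
$$\dot x=\nu\tau,\qquad\nu=\langle-JF_0^{\mathrm T}L+\Delta_1,\tau\rangle,\qquad L=F_0-\lambda .$$
With $\ell=\lambda-F_0/2$, we obtain
$$\nu=\sigma+\langle\ell,JF_0\tau\rangle+\langle\Delta_1,\tau\rangle,\qquad\dot\ell=-2\ell+\Delta_2-\tfrac\nu2JF_0\tau,\qquad\dot P=-\sigma\nu .$$
Start with $r=r_0$, $\ell=0$, and $\varepsilon=\chi/2$. We claim that
$$\varepsilon\le\chi,\qquad\|\ell\|\le\sigma/2 \tag{17}$$
persist. While (17) holds, $\|\Delta_i\|\le\sigma/20$, and therefore
$$0.45\,\sigma\le\nu\le1.55\,\sigma,\qquad|\dot\sigma|\le\chi|\dot P|/4\le\sigma/16 .$$
If $\|\ell\|=\sigma/2$, then
$$\tfrac d{dt}\big(\|\ell\|-\sigma/2\big)\le\big(-1+0.05+0.775+\tfrac1{32}\big)\sigma<0 .$$
If $\varepsilon=\chi$, then (14) gives
$$\tfrac d{dt}\big(V(\varepsilon)-V(\chi)\big)\le-\varepsilon^4/2+\sigma\nu/8<0 .$$
This proves the claim.

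Since $-2P^4\le\dot P\le-0.45\,\sigma^2$, the solution exists for all time and $r\downarrow1$. By (17), $\varepsilon\to0$ and $\ell\to0$. The curve makes infinitely many turns, because
$$\int\nu\,dt=\int\frac{|dP|}{\sigma}\ge\int\frac{|dP|}{P^2}=\infty .$$
Write the curve as $\vartheta=\Theta(r)$.

*Step 3: Jacobians along the curve.* We have $-JF_0^{\mathrm T}L+\Delta_1=\dot x+g\,\mathbf n$ for a scalar function $g(t)$. In the polar frame,
$$L\to\tfrac14(1,1),\qquad\mathbf n\to(1,0),\qquad\tau\to(0,-1).$$
By (16), $g\to0$.

Let $f_1=L/\|L\|$, and let $f_2$ be its rotation by $\pi/2$. Define $Q=JF_0+d\,\mathbf n^{\mathrm T}$, where the vector $d$ is determined by
$$\langle d,L\rangle=g,\qquad f_1^{\mathrm T}(Q+Q^{\mathrm T})f_2=0 .$$
Since $\langle\mathbf n,f_1\rangle\to1/\sqrt2$, these equations have a unique solution for large $t$. It is $C^1$ in $t$, and $d\to0$ by (16). The first equation gives
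$$\dot x=-Q^{\mathrm T}L+\Delta_1. \tag{18}$$
Moreover, $f_2^{\mathrm T}Qf_2\to1$, and for large $t$,
$$L^{\mathrm T}QL=\langle L,\Delta_1-\nu\tau\rangle\ge\big(\tfrac14+o(1)\big)\nu-\|L\|\sigma/20>0 .$$
Thus $Q$ has positive definite symmetric part for large $t$. Decrease $r_0$ so that this holds for $1<r<r_0$, and regard $d$ as a $C^1$ function of $r$.

*Step 4: Extension to the plane.* Let $\psi=\Theta(r)-\vartheta$, reduced modulo $2\pi$ to $(-\pi,\pi]$. Where $|\psi|<\pi$, we have $\nabla\psi=\mathbf n/(rq)$.

Choose a locally finite family of smooth functions $\pi_j\ge0$, $j\ge1$, with compact supports in $(1,r_0)$. Require $\sum_j\pi_j\le1$, with equality for $r$ near $1$. For numbers $\delta_j\in(0,1)$ to be fixed, choose smooth functions $\eta_j$ supported in $[-\delta_j,\delta_j]$ such that
$$\eta_j(0)=0,\qquad\eta_j'(0)=1,\qquad-\delta_j\le\eta_j'\le1 .$$
Define
$$F=F_0+\sum_j\pi_j(r)\,\eta_j(\psi)\,r\,q(r)\,d(r),$$
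with $F=F_0$ outside $1<r<r_0$. Inside this annulus,
$$JF=JF_0+\sum_j\pi_j\eta_j'(\psi)\,d\,\mathbf n^{\mathrm T}+\sum_j\eta_j(\psi)\,(\pi_jrqd)'\,e_r^{\mathrm T}. \tag{19}$$

On the curve, $JF_0+s\,d\,\mathbf n^{\mathrm T}$ has positive definite symmetric part for every $s\in[0,1]$. By compactness, there is therefore $a_j>0$ with the following property. For all sufficiently small $\delta_j$, both $JF_0$ and $JF_0+\eta_j'(\psi)\,d\,\mathbf n^{\mathrm T}$ have symmetric part at least $a_jI$ whenever $r\in\operatorname{supp}\pi_j$.

The first two terms of (19) are a convex combination of these matrices. Their symmetric part is thus at least $a(r)I$, where $a(r)=\min\{a_j\mid r\in\operatorname{supp}\pi_j\}$. Since $|\eta_j|\le\delta_j$, we can decrease $\delta_j$ until the $j$th term of the last sum has norm at most $2^{-j-1}\min\{a(r),r-1\}$ on $\operatorname{supp}\pi_j$.

Then $JF$ has positive definite symmetric part off the unit circle. Moreover, $F-F_0$ and $JF-JF_0$ tend to zero uniformly as $r\downarrow1$. Hence $F$ is $C^1$ and strictly monotone. Since $F(0)=0$ and $0\in C_N$, the unique solution is $0$.

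On the tail of the curve, $F=F_0$ and $JF=Q$. By (13) and (18), this tail is a trajectory of the network for $F$. Along it, $L$ and $\phi$ are both $F_0/2+o(1)$, so $\|H\|\to1/2$.

Finally, in Cartesian coordinates, $F(2s,s)=\frac s2(3,-1)+o(s)$ as $s\to\infty$. Both $(2,1)$ and $(3,-1)$ lie in $\operatorname{int}\mathcal K^2$, so $R^*=\infty$. ∎

Theorems 1–3, 5, and 6 prove the three equivalences of Section I. Table I records them for power gains.

**TABLE I.** Guarantees for all bounded trajectories under (A), with $\beta(\varepsilon)=\varepsilon^\gamma$

| Property | $0\le\gamma<2$ | $2\le\gamma<4$ | $\gamma\ge4$ |
|---|:-:|:-:|:-:|
| Approach the KKT set ($F$ subanalytic) | ✗ | ✓ | ✓ |
| Approach the KKT set ($F$ of class $C^1$) | ✗ | ✗ | ✓ |
| Have a common limit ($F$ subanalytic, strictly feasible) | ✗ | ✗ | ✓ |

## VI. Conclusion

For monotone SOCCVI problems satisfying (A), the gain of the smoothing neuron decides whether bounded trajectories of the metric projector network are guaranteed to approach solutions. The critical exponent is $2$ for subanalytic mappings and $4$ for general $C^1$ mappings. For strictly feasible subanalytic problems, $4$ is also the critical exponent for selecting the endpoint of the central path. A normalized gain provides convergence without giving up the exponential rate of [1].

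The analysis is restricted to affine constraints, and boundedness of trajectories is established only under the condition of Lemma 5. For subanalytic problems with $2\le\gamma<4$ and several KKT points, we prove approach to the KKT set, but not convergence to a single point. We have not determined the threshold for $C^\infty$ mappings, nor whether regularity of $\beta$ can be dropped from Theorems 2 and 3.
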